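\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pb}{\overline{\pi}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ck}{C^{\lceil\sigma\rceil}}
\newcommand{\DKL}[2]{D_{\mathrm{KL}}(#1\|#2)}

\title{Policy Gradient without Realizability: Global Convergence in the Kernel Regime and a Threshold at Half a Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

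\begin{abstract}
Entropy-regularized policy gradient is studied on continuous state and action spaces, when the model cannot represent the optimal policy. The policy is the softmax of a kernel model with a Sobolev native space, such as an infinitely wide deep ReLU network. We prove that the plain algorithm, with one trajectory per update and no projection, weight decay or annealing, converges almost surely to the global optimum at a polynomial rate. Rewards and dynamics need only be H\"older continuous with exponent above $1/2$, in any dimension, provided that the transition noise is smooth and all states are explored. Fixed-horizon and discounted problems are both covered. For bandits, half a derivative is the exact threshold on the Sobolev scale. Gradient ascent reaches the optimum for every bounded reward in $H^{1/2}$, but for a step reward it can collapse forever onto suboptimal actions, despite the entropy bonus and a strictly positive definite kernel.
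\end{abstract}

\noindent\textbf{Keywords:} reinforcement learning, policy gradient, entropy regularization, neural tangent kernel, misspecification

\section{Introduction}

Policy Gradient (PG) methods go back to REINFORCE \cite{Wil,Sut}. In continuous control they are typically run with a neural policy, an entropy bonus and stochastic gradient steps. It is natural to ask whether this procedure finds the optimal policy. With finitely many states and actions and one parameter per pair, it does \cite{Mei,Ding}. In continuous spaces, the guarantees mostly rest on \emph{realizability}: the model must contain the optimal policy, or the $Q$-functions of all policies.

Ged and Veiga \cite{GV} introduced Matryoshka Policy Gradient (MPG), the fixed-horizon form of this algorithm. They studied its convergence for log-linear policies and exact gradients, and left rates and sampled gradients open. They also asserted (their Remark 1) that infinitely wide networks reach the optimum, because the neural tangent kernel (NTK) \cite{Jac} is fixed and strictly positive definite. The argument assumes that the parameters have a finite limit, and such a limit can be optimal only under realizability.

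For neural kernels, realizability is a strong requirement. In dimension $D$, the reproducing kernel Hilbert space (RKHS) of the ReLU NTK consists of functions with $(D+1)/2$ derivatives. An absolute-value cost is already excluded when $D\ge2$. To succeed, training must then send the parameters to infinity. But at infinity the objective has many spurious critical points: in a bandit, the optimal policy conditioned on any set of actions is one. This paper determines conditions under which PG avoids them.

\paragraph{Contributions.}
We consider softmax policies over a kernel whose RKHS is a Sobolev space.
\begin{enumerate}[label=(\roman*)]
\item We prove global convergence at a polynomial rate for $\alpha$-H\"older problems with smooth noise, for every $\alpha>1/2$ (Theorem \ref{thm:main}). No realizability is assumed. The result holds for exact gradients and, almost surely, for the last iterate of the single-trajectory algorithm.
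\item For bandits, we prove convergence for all bounded rewards in $H^{1/2}$. We also construct a reward, lying in $H^\alpha$ for all $\alpha<1/2$, for which PG converges to a policy that is far from optimal (Theorem \ref{thm:threshold}). Strict positive definiteness therefore does not imply convergence.
\item For infinitely wide deep ReLU networks and Lipschitz problems, we obtain the rate $t^{-1/(D+1)}\log t$ with exact gradients and $t^{-1/(2D+3)+o(1)}$ after $t$ sampled episodes (Corollary \ref{cor:ntk}).
\end{enumerate}

\paragraph{Comparison with previous results and approaches.}
The closest result is by Chen, \v{S}i\v{s}ka and Szpruch \cite{CSS}. They prove linear convergence of the PG flow in continuous spaces, assuming that finitely many features represent the $Q$-function of every policy. Lin et al.\ \cite{Lin} replace realizability by ordering conditions on the features, for unregularized bandits with finitely many arms. The bounds for natural PG in \cite{AKLM} and for projected neural PG in \cite{Wang} contain an approximation error over a ball of parameters. In the mean-field regime, \cite{AL} assumes that training converges, and \cite{Leahy} proves convergence under a sufficiently strong penalty on the parameters. Theorem 3 of \cite{GV} claims convergence to the best policy of any log-linear model, but it does not hold as stated (Remark \ref{rem:gv}). We know of no earlier proof that unmodified PG reaches the optimum on H\"older or Lipschitz problems outside the RKHS.

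Our proof has three steps.
\begin{enumerate}[label=\roman*)]
\item Smooth noise implies that the $Q$-function moves no faster than the objective improves (Lemma \ref{lem:Q}).
\item We compare the iterates with a mollified copy of the current $Q$-function (Lemma \ref{lem:step}). Moving comparators are a standard device in online learning \cite{Zin}. This shows that the policy is nearly correct on the actions that it still plays.
\item To abandon other actions, the policy needs a sharp boundary between played and unplayed ones. We bound the cost of such a boundary from below (Proposition \ref{prop:interface}), and the cost exceeds what step ii) allows.
\end{enumerate}
Step iii) borrows its scaling from the theory of phase transitions \cite{Mod,FM}. Here one of the two phases sits at $-\infty$.

\section{Episodic max-entropy RL}

\subsection{Definitions}

\paragraph{Markov Decision Process.}
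The action space is $\cA=[0,1]^d$ with $d\ge1$. The state space $\cS$ is a finite union of disjoint closed cubes of $\RR^{d'}$. We also allow a finite set with the counting measure, in which case $d'=0$. We write $\cX=\cA\times\cS$ and $D=d+d'$.

A policy is a measurable family of probability densities $\pi(\cdot|s)$ on $\cA$. An episode starts at a state $S_0$ with density $\nu$. At state $S_k$ the agent draws $A_k\sim\pi(\cdot|S_k)$ and receives a uniformly bounded reward $R_k$ with mean $r(A_k,S_k)$. The next state has the sub-probability density $p(S_k,A_k,\cdot)$, and the episode ends with the remaining probability. Let $N$ be the number of actions taken. We assume that for some $n$, $\mathbb P(N>n)\le1/2$ for every policy and every initial state.

Discounting by $\gamma$ is the case $\int p(s,a,s')\dd s'=\gamma$. The fixed-horizon setting of \cite{GV} is the case where $\cS$ consists of $n$ copies of a cube, visited in turn. A \emph{bandit} has one state and $p=0$.

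\paragraph{Value and $Q$ functions.}
Fix a temperature $\tau>0$ and a baseline policy $\pb$ whose density lies between two positive constants. Set
\begin{align*}
V_\pi(s)&=\EE_\pi\Big[\sum_{k<N}\big(R_k-\tau\DKL{\pi}{\pb}(S_k)\big)\,\Big|\,S_0=s\Big],\\
Q_\pi(a,s)&=r(a,s)+\int_\cS p(s,a,s')V_\pi(s')\dd s'.
\end{align*}
The occupancy $m_\pi$ is the density of the measure $\EE_\pi\sum_{k<N}\delta_{S_k}$.

\subsection{Objective and regularity}

The objective is $J(\pi)=\int V_\pi\,\nu\dd s$. The optimality gap is
\[
\Delta(\pi)=\sup_{\pi'}J(\pi')-J(\pi),
\]
where the supremum runs over \emph{all} policies. We make two assumptions on the environment. The number $\sigma$ is the order of the model, introduced in \textbf{A3} below.
\begin{enumerate}[label=\textbf{A\arabic*.}]
\item \textbf{H\"older data and smooth noise.} For some $\alpha\in(1/2,1]$ with $\alpha<\sigma$, the reward $r$ is $\alpha$-H\"older, and $(a,s)\mapsto p(s,a,\cdot)$ is an $\alpha$-H\"older map from $\cX$ to $\Ck(\cS)$. Moreover $\nu\in\Ck(\cS)$.
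\item \textbf{Exploration of states.} There is $c_0>0$ such that $m_\pi\ge c_0$ for every policy.
\end{enumerate}
High smoothness is required only in the next state. For example, \textbf{A1} allows the next state to be a Gaussian centered at $f(s,a)$ and conditioned on a cube, where $f$ is merely $\alpha$-H\"older. Assumption \textbf{A2} holds if $\nu>0$. With a fixed horizon, it holds if $\nu$ and $p$ are positive on the relevant copies.

\section{Policy gradient in the kernel regime}

\subsection{Policy parametrization}

Let $\Theta$ be a kernel on $\cX$, with RKHS $\cH$, norm $\|\cdot\|$ and feature map $\psi(x)=\Theta(\cdot,x)$. A preference $h\in\cH$ defines the policy
\[
\pi_h(a|s)\propto\pb(a|s)\exp\big(h(a,s)/\tau\big).
\]
We write $J(h)$, $\Delta(h)$ and $Q_h$ for the quantities attached to $\pi_h$.
\begin{enumerate}[label=\textbf{A\arabic*.},start=3]
\item \textbf{Sobolev kernel.} For some $\sigma>D/2$, $\cH=H^\sigma(\cX)$ with an equivalent norm.
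\end{enumerate}

\subsection{Definition of the update}

Starting from any $h_0\in\cH$, we iterate $h_{t+1}=h_t+\eta_tg_t$ and write $\pi_t=\pi_{h_t}$. The \emph{exact} update uses $g_t=\nabla J(h_t)$. The \emph{sampled} update plays one episode with $\pi_t$ and uses
\begin{equation}\label{eq:update}
g_t=\sum_{k<N}\ \sum_{k\le l<N}\Big(R_l-\tau\log\frac{\pi_t}{\pb}(A_l|S_l)\Big)\nabla_h\log\pi_t(A_k|S_k).
\end{equation}
With a fixed horizon and an independent model on each copy, this is the MPG update of \cite{GV}. Assumption \textbf{A3} also permits the time steps to share one model.

\subsection{Global convergence without realizability}

\begin{thm}\label{thm:main}
Assume \textbf{A1}--\textbf{A3} and let $\xi=\frac{2\alpha-1}{2\sigma}$.
\begin{enumerate}[label=(\roman*)]
\item There are $\overline\eta,C>0$ such that the exact update with a constant learning rate $\eta\le\overline\eta$ satisfies
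\[
\Delta(\pi_t)\le C(\eta t)^{-\xi}\log(2+t)\qquad\text{for all }t\ge1.
\]
\item Let $\eta_t=\eta(t+1)^{-b}$ with any $\eta>0$ and $b\in(1/2,1)$. The sampled update satisfies, almost surely,
\[
\Delta(\pi_t)=O(t^{-q})\qquad\text{for every }q<\min\{(1-b)\xi,\ 2b-1\}.
\]
\end{enumerate}
\end{thm}

The condition $\alpha>1/2$ depends neither on the dimension nor on $\sigma$, whereas the functions of the model have more than $D/2$ derivatives.

\paragraph{Intuition of the proof: the bandit case.}
Take $\tau=1$ and continuous time. Let $r_\lambda$ be the reward mollified at scale $\lambda$, and let $w=h-r_\lambda$. Since $\langle\nabla J(h),w\rangle=\Cov_\pi(w,r-h)$, we have
\[
\frac{\mathrm d}{\mathrm dt}\|w\|^2\le-\Var_\pi(w)+\Var_\pi(r_\lambda-r).
\]
Up to time $t=\lambda^{-2\sigma}$, this gives $\|w\|^2\lesssim\lambda^{2\alpha-2\sigma}$, and $\Var_\pi(w)\lesssim\lambda^{2\alpha}$ on average. A small variance alone is not enough, because $w$ could be constant on one set and very negative elsewhere. The next inequality says that the transition between the two sets is either wide, which creates variance, or narrow, which requires a large Sobolev seminorm $[w]_\sigma$.

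\begin{prop}[Interface inequality]\label{prop:interface}
Let $\sigma>d/2$ and let $\mu$ be a probability density on $[0,1]^d$ with $1/B\le\mu\le B$. There is $C=C(d,\sigma,B)$ such that for every $w\in H^\sigma([0,1]^d)$ and $\lambda\in(0,1]$, the density $\pi\propto\mu e^w$ satisfies
\[
1-e^{-\DKL{\pi}{\mu}}\le C\Big(\lambda^{-1}\Var_\pi(w)+\lambda^{2\sigma-1}[w]_\sigma^2\Big).
\]
\end{prop}

Along training, both terms on the right are of order $\lambda^{2\alpha-1}$. This tends to zero when $\alpha>1/2$.

\subsection{The threshold at half a derivative}

The exponent $1/2$ marks a real change of behavior. To show this we use, on the action space $[-1,1]$, the kernel $\Theta_2$ whose RKHS is $H^2$ with the norm
\begin{equation}\label{eq:spline}
\|h\|^2=h(0)^2+h'(0)^2+\int_{-1}^1h''(a)^2\dd a.
\end{equation}
It describes an affine function plus an infinitely wide ReLU layer with trained output weights. It is strictly positive definite and satisfies \textbf{A3}.

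\begin{thm}\label{thm:threshold}
Consider a bandit and the exact update with a sufficiently small constant learning rate.
\begin{enumerate}[label=(\roman*)]
\item Under \textbf{A3}, $\Delta(\pi_t)\to0$ for every bounded reward $r\in H^{1/2}(\cA)$.
\item There are constants $\kappa,\epsilon,\tau_0\in(0,1/2)$ with the following property. Let $\tau\le\tau_0$, $\Theta=\Theta_2$, $h_0=0$ and
\[
r=\mathbf 1_{[1-\epsilon,1]}-\mathbf 1_{(0,1-\epsilon)},\qquad \pb\propto\mathbf 1_{[-1,0]}+\kappa\tau\mathbf 1_{(0,1]}.
\]
Then $\pi_t$ converges in total variation to the uniform law on $[-1,0]$, and
\[
\Delta(\pi_t)\ge1-\tau\log\frac1{\kappa\epsilon\tau}\qquad\text{for all }t.
\]
\end{enumerate}
\end{thm}

The reward in (ii) belongs to $H^\alpha$ for every $\alpha<1/2$. To resolve its jump at $0$, the model steepens forever. The slope extrapolates over $(0,1]$ and suppresses the best actions faster than the entropy bonus restores them. By (i), any mollification of the reward removes this failure.

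\begin{rem}\label{rem:gv}
In a finite-dimensional model without realizability, PG need not even find the best policy of the model. Take three actions with features $(-1,0,1)$, rewards $(4,0,4)$, a uniform baseline and $\tau=1$. The objective is an even function of the parameter $\theta$, and $J''(0)=\frac89-\frac23>0$. So $\theta=0$ is both a fixed point of the update and a strict local minimum. This contradicts Theorem 3 of \cite{GV}. Our proofs use no result from that paper.
\end{rem}

\subsection{Neural policies}

The NTK of a fully connected ReLU network with at least two hidden layers, on the sphere $\mathbb S^D$, has RKHS $H^{(D+1)/2}(\mathbb S^D)$ up to norm equivalence \cite{BB,CX,Haas}. Let $d'\ge1$, and feed $x\in\cX$ to the network as $(x,1)/|(x,1)|$. This map is a diffeomorphism of $\RR^D$ onto a hemisphere, so the resulting kernel satisfies \textbf{A3} with $\sigma=(D+1)/2$. Theorem \ref{thm:main} with $\alpha=1$ gives the following.

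\begin{cor}\label{cor:ntk}
Let $\Theta$ be this kernel, and assume \textbf{A1} with $\alpha=1$ and \textbf{A2}. The exact update with a small constant learning rate satisfies $\Delta(\pi_t)=O(t^{-1/(D+1)}\log t)$. The sampled update with $b=\frac{D+2}{2D+3}$ satisfies, almost surely, $\Delta(\pi_t)=O(t^{-q})$ for every $q<\frac1{2D+3}$.
\end{cor}

The initial output of a network may lie outside $\cH$. If it is $\alpha$-H\"older and $\pb$ does not depend on $s$, this is harmless. Replace $\pb$ by $\pi_0$, subtract $\tau\log(\pi_0/\pb)$ from the rewards and start from the zero preference. The objective and the updates are unchanged.

\section{Conclusion}

On a cube of actions, entropy-regularized PG with a Sobolev kernel needs neither realizability nor any modification to reach the global optimum. It does need some regularity of the problem. For bandits, half a derivative suffices, and a jump in the reward can cause a permanent collapse of the policy.

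\paragraph{Limitations.}
(a) The kernel is fixed, so finite width and feature learning are not covered. (b) Deterministic dynamics, unexplored states and finite action sets are excluded. (c) Our constants are not polynomial in $1/\tau$, and we do not claim that the rates are optimal. (d) Sharpness is proved on the Sobolev scale, with one kernel and a non-uniform baseline. It remains open whether the ReLU NTK succeeds for every continuous reward.

\appendix
\section*{Appendix}

Appendix \ref{app:sobolev} collects standard facts from analysis. Appendix \ref{app:interface} proves the interface inequality, and Appendix \ref{app:proofs} proves the two theorems. Appendix \ref{app:assumptions} records where each assumption is used.

\section{Sobolev spaces}\label{app:sobolev}

For a box $U\subset\RR^d$, let $[w]^2_{\sigma,U}=\sum_{|j|=\sigma}\int_U|\partial^jw|^2$ if $\sigma$ is an integer. Otherwise let
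\[
[w]^2_{\sigma,U}=\sum_{|j|=\lfloor\sigma\rfloor}\iint_{U\times U}\frac{|\partial^jw(x)-\partial^jw(y)|^2}{|x-y|^{d+2(\sigma-\lfloor\sigma\rfloor)}}\dd x\dd y.
\]
We omit $U$ when it is the unit cube. H\"older and $C^k$ norms include the supremum norm.
\begin{enumerate}[label=(F\arabic*)]
\item For $\sigma>D/2$, $H^\sigma(\cX)$ embeds in $C^\beta(\cX)$ for some $\beta>0$.
\item $\|\chi f\|_{H^\sigma}\le C\|\chi\|_{\Ck}\|f\|_{H^\sigma}$, by the Leibniz rule and interpolation.
\item $\int_\cS[f(\cdot,s)]_\sigma^2\dd s\le C\|f\|^2_{H^\sigma(\cX)}$, by extension to $\RR^D$ and Plancherel's theorem.
\item Let $0<\alpha\le1$ and $\alpha<\sigma$. For $\lambda\in(0,1]$ there is a linear map $\Gamma_\lambda:C^\alpha(\cX)\to H^\sigma(\cX)$ with
\[
\|\Gamma_\lambda f-f\|_\infty\le C\lambda^\alpha\|f\|_{C^\alpha},\qquad\|\Gamma_\lambda f\|_{H^\sigma}\le C\lambda^{\alpha-\sigma}\|f\|_{C^\alpha}.
\]
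Indeed, extend $f$ from each cube using the nearest-point projection and a cutoff, then mollify at scale $\lambda$. The difference between scales $\lambda$ and $2\lambda$ has $C^k$ norm $O(\lambda^{\alpha-k})$ for every $k$, hence $H^\sigma$ norm $O(\lambda^{\alpha-\sigma})$. Sum over dyadic scales.
\item (Bramble--Hilbert lemma \cite{DS} and Sobolev embedding.) Let $\sigma>d/2$ and let $U$ have sides between $\lambda$ and $3\lambda$. Some polynomial $P$ of degree less than $\sigma$ satisfies $\sup_U|w-P|\le C_1\lambda^{\sigma-d/2}[w]_{\sigma,U}$, where $C_1=C_1(d,\sigma)$.
\item (Remez inequality \cite{BG}.) If $E$ is a measurable subset of a box $U$ with $|E|\ge c|U|$, then $\sup_U|P|\le C(d,\sigma,c)\sup_E|P|$ for all polynomials of degree less than $\sigma$.
\end{enumerate}

\section{The interface inequality}\label{app:interface}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:interface}}]
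Adding a constant to $w$ changes neither side, so assume $\EE_\pi w=0$. Put
\[
E=\{|w|\le1\},\qquad W=\{1<|w|\le K\},\qquad\vartheta=2^{-d-1},
\]
where $K=K(d,\sigma)$ is chosen below. Steps 1 and 2 hold for every $w\in H^\sigma$, without the normalization.

\emph{Step 1. If $|E|\ge\vartheta$, then}
\begin{equation}\label{eq:step1}
1-|E|\le C\big(\lambda^{-1}|W|+\lambda^{2\sigma-1}[w]_\sigma^2\big).
\end{equation}
Changing $\lambda$ by a factor of at most $2$, assume $\lambda=1/k$ with $k$ an integer. Cut the cube into $k^d$ cells. For a cell $I$, let $I^*$ be the box formed by $I$ and the cells that touch it.

Call $I$ \emph{rough} if $C_1\lambda^{\sigma-d/2}[w]_{\sigma,I^*}>1$. The boxes overlap at most $3^d$ times, so the number of rough cells satisfies $n_{\rm r}\le C\lambda^{2\sigma-d}[w]^2_\sigma$. Call $I$ \emph{occupied} if $|E\cap I|\ge\vartheta|I|/2$. The fraction $u$ of occupied cells is at least $\vartheta/2$.

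Let $I$ be occupied and not rough. The polynomial given by (F5) on $I^*$ satisfies $|P|\le2$ on $E\cap I$. By (F6), $|P|\le K-1$ on $I^*$ for a constant $K=K(d,\sigma)$, which we now fix. Hence $|w|\le K$ on $I^*$. It follows that $I\setminus E\subset W$, and that $W$ fills at least half of every unoccupied neighbor of $I$. The number $n_{\rm f}$ of faces between an occupied and an unoccupied cell therefore satisfies
\[
n_{\rm f}\le2d\,\big(n_{\rm r}+2\lambda^{-d}|W|\big).
\]
Now join each occupied cell to each unoccupied cell by the path that corrects the coordinates in order. Each of these $k^{2d}u(1-u)$ paths crosses such a face, and a face is crossed by at most $k^{d+1}$ paths. Thus $n_{\rm f}\ge k^{d-1}u(1-u)$, and $1-u$ is bounded by the right side of \eqref{eq:step1}. Since $1-|E|\le(1-u)+\lambda^dn_{\rm r}+|W|$, we obtain \eqref{eq:step1}.

\emph{Step 2. If $|E|>0$, then}
\begin{equation}\label{eq:step2}
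1-|E|\le C\big(\lambda^{-1}|W|/|E|+\lambda^{2\sigma-1}[w]_\sigma^2\big).
\end{equation}
By Step 1 we may assume $|E|<\vartheta$. We use a Calder\'on--Zygmund decomposition. Let $(I_j)$ be the maximal dyadic cubes in which $E$ has density at least $\vartheta$. They are disjoint and cover $E$ up to a null set. By maximality, the density of $E$ in each is less than $2^d\vartheta=1/2$.

Rescaling $I_j$ to the unit cube multiplies $[w]^2_{\sigma,I_j}$ by $|I_j|^{2\sigma/d-1}\le1$. So Step 1 gives
\[
\tfrac12\le C\big(\lambda^{-1}|W\cap I_j|/|I_j|+\lambda^{2\sigma-1}[w]^2_\sigma\big).
\]
Average these inequalities with weights $|I_j|$ and use $\sum_j|I_j|\ge|E|$. This proves \eqref{eq:step2}.

\emph{Step 3.} Let $F=\DKL{\pi}{\mu}$ and $v=\EE_\pi w^2$. The normalization gives $\pi=\mu e^{w+F}$. We may assume $v\le1/2$, since otherwise the claim is trivial. By Chebyshev's inequality, $\pi(E)\ge1/2$ and $\pi(W)\le v$. Hence
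\[
|E|\ge\frac{e^{-F-1}}{2B},\qquad|W|\le Be^{K-F}v,
\]
and so $|W|/|E|\le Cv$. Next, $e^{-w}\mathbf 1_E\le1-w+w^2$ everywhere, so
\[
\mu(E)=e^{-F}\EE_\pi[e^{-w}\mathbf 1_E]\le e^{-F}(1+v).
\]
Therefore $1-e^{-F}\le1-\mu(E)+v\le B(1-|E|)+v$, and \eqref{eq:step2} concludes.
\end{proof}

\section{Proofs}\label{app:proofs}

Dividing preferences, rewards and learning rates by $\tau$, we assume $\tau=1$. Until Section \ref{sec:collapse}, constants may depend on the environment, the kernel, $\pb$ and $h_0$, and for the sampled update on $\eta$ and $b$. They never depend on $t$ or $\lambda$. Inside an integral over $s$, expectations and covariances are taken under $\pi(\cdot|s)$. We set $\ell(h)=\log(e+\|h\|)$.

\subsection{Regularity of the objective}

For a bounded signed function $\zeta$ on $\cS$, define
\[
(\zeta P_\pi)(s')=\iint\zeta(s)\pi(a|s)p(s,a,s')\dd a\dd s,\qquad m^\zeta_\pi=\sum_{k\ge0}\zeta P_\pi^k,\qquad J_\zeta(\pi)=\int\zeta V_\pi\dd s.
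\]
Thus $m_\pi=m^\nu_\pi$ and $J=J_\nu$. Telescoping $V_\pi$ along a trajectory of $\pi'$ gives the performance difference identity \cite{KL},
\begin{equation}\label{eq:pdl}
J_\zeta(\pi')-J_\zeta(\pi)=\int m^\zeta_{\pi'}\Big(\EE_{\pi'}\Big[Q_\pi-\log\frac{\pi'}{\pb}\Big]-V_\pi\Big)\dd s.
\end{equation}
It holds for policies of the model. When $\zeta=\nu$ it holds for arbitrary $\pi'$, both sides possibly being $-\infty$.

\begin{lem}\label{lem:basic}
For all policies $\pi,\pi'$ and all $h\in\cH$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\|m^\zeta_\pi\|_\infty\le C\|\zeta\|_\infty$ and $\|m^\zeta_\pi\|_{\Ck}\le C\|\zeta\|_{\Ck}$. Moreover,
\[
\|m^\zeta_{\pi'}-m^\zeta_\pi\|_\infty\le C\|\zeta\|_\infty\sup_s\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1.
\]
\item $\log(\pi_h/\pb)\le C\ell(h)$ and $1+\Delta(h)\le C\ell(h)$.
\item $|J_\zeta(h)|\le C\|\zeta\|_\infty(1+\Delta(h))$ and $\|Q_h\|_{C^\alpha}+\int\EE_{\pi_h}|\log(\pi_h/\pb)|\dd s\le C(1+\Delta(h))$.
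\end{enumerate}
\end{lem}

\begin{proof}
(i) The bound on $N$ gives $\|m^\zeta_\pi\|_1\le2n\|\zeta\|_1$. The first two claims follow from $m^\zeta_\pi=\zeta+m^\zeta_\pi P_\pi$, because $p(s,a,\cdot)$ is bounded in $\Ck$. For the third, note that $m^\zeta_{\pi'}-m^\zeta_\pi=m^{\zeta'}_{\pi'}$ with $\zeta'=m^\zeta_\pi(P_{\pi'}-P_\pi)$.

(ii) By (F1), $h(\cdot,s)$ is within $1$ of its maximum on a set of volume at least $c(1+\|h\|)^{-d/\beta}$. This gives the first claim. Hence $\DKL{\pi_h}{\pb}\le C\ell(h)$ at every state, which gives the second.

(iii) By \textbf{A2}, $J(h)\le C-c_0\int\DKL{\pi_h}{\pb}\dd s$. Also $J(h)\ge J(\pb)-\Delta(h)$. Hence $\int\DKL{\pi_h}{\pb}\dd s\le C(1+\Delta(h))$. Now use $\EE_\pi|\log(\pi/\pb)|\le\DKL{\pi}{\pb}+2/e$ and $J_\zeta(\pi)=\int m^\zeta_\pi(\EE_\pi r-\DKL{\pi}{\pb})\dd s$. Finally, for $x=(a,s)$ and $p_x=p(s,a,\cdot)$,
\begin{equation}\label{eq:QJ}
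Q_h(x)=r(x)+J_{p_x}(h).
\end{equation}
Taking $\zeta=p_x$ and $\zeta=p_x-p_{x'}$ bounds $\|Q_h\|_{C^\alpha}$.
\end{proof}

For $h,\delta\in\cH$, let $L=1+\Delta(h)$ if $\|\delta\|_\infty\le1$, and $L=\ell(h)$ otherwise. In both cases $L\le C\ell(h)$.

\begin{lem}\label{lem:taylor}
With $\pi=\pi_h$, the gradient of $J_\zeta$ is given by
\begin{equation}\label{eq:grad}
\langle\nabla J_\zeta(h),\delta\rangle=\int m_\pi^\zeta\,\Cov_\pi(\delta,Q_h-h)\dd s.
\end{equation}
It satisfies $\|\nabla J_\zeta(h)\|\le C\|\zeta\|_\infty(1+\Delta(h))$, and
\begin{align*}
|J_\zeta(h+\delta)-J_\zeta(h)|&\le CL\|\zeta\|_\infty\|\delta\|,\\
|J_\zeta(h+\delta)-J_\zeta(h)-\langle\nabla J_\zeta(h),\delta\rangle|&\le CL\|\zeta\|_\infty\|\delta\|^2.
\end{align*}
\end{lem}

\begin{proof}
Let $\pi'=\pi_{h+\delta}$ and $U=Q_h-\log(\pi/\pb)-V_\pi$. Then $\EE_\pi U=0$ at each state, and $U$ differs from $Q_h-h$ by a function of $s$. By Lemma \ref{lem:basic}, $\int\EE_\pi|U|\dd s\le C(1+\Delta(h))$. This bounds the linear form \eqref{eq:grad}.

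Suppose that $\|\delta\|_\infty\le1$. Then $\pi'/\pi=1+\delta-\EE_\pi\delta+O(\|\delta\|_\infty^2)$ and $\DKL{\pi'}{\pi}=O(\|\delta\|_\infty^2)$. The bracket in \eqref{eq:pdl} equals
\[
\EE_{\pi'}U-\DKL{\pi'}{\pi}=\Cov_\pi(\delta,U)+O\big(\|\delta\|_\infty^2(1+\EE_\pi|U|)\big).
\]
Since $\|m^\zeta_{\pi'}-m^\zeta_\pi\|_\infty\le C\|\zeta\|_\infty\|\delta\|_\infty$, both inequalities follow.

If $\|\delta\|_\infty>1$, then $\|\delta\|\ge c>0$ and $\ell(h+\delta)\le\ell(h)+\|\delta\|$. By Lemma \ref{lem:basic}, each term on the left sides is at most $C\ell(h)\|\zeta\|_\infty\|\delta\|$. This again gives both inequalities.
\end{proof}

By induction, Lemma \ref{lem:taylor} provides $\overline\eta\le1$ such that the exact update with $\eta\le\overline\eta$ satisfies $\|h_{t+1}-h_t\|_\infty\le1$ and
\begin{equation}\label{eq:ascent}
J(h_{t+1})-J(h_t)\ge\tfrac\eta2\|\nabla J(h_t)\|^2.
\end{equation}
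Lemma \ref{lem:taylor} and \eqref{eq:ascent} use $r$ only through its boundedness.

Write $\EE_t$ for the conditional expectation given the first $t$ episodes.

\begin{lem}\label{lem:noise}
The sampled update satisfies $\EE_tg_t=\nabla J(h_t)$ and $\EE_t\|g_t\|^2\le C\ell(h_t)^2$. Moreover, $\EE\ell(h_t)^4\le C\log^4(2+t)$, and $\ell(h_t)=O(\log t)$ almost surely.
\end{lem}

\begin{proof}
The score $\nabla_h\log\pi_t=\psi-\EE_{\pi_t}\psi$ is bounded. With $U_k=1+|\log(\pi_t/\pb)(A_k|S_k)|$, we get $\|g_t\|^2\le CN^3\sum_{k<N}U_k^2$. Lemma \ref{lem:basic}(ii) and the boundedness of $x\log^4x$ on $(0,1]$ give
\[
\EE_t[U_k^4\mathbf 1_{k<N}]\le C\ell(h_t)^4\,2^{-\lfloor k/n\rfloor}.
\]
Since $\EE_tN^6\le C$, the Cauchy--Schwarz inequality bounds the second moment. Given $(A_k,S_k)$, the inner sum of \eqref{eq:update} has mean $Q_{h_t}-\log(\pi_t/\pb)$. So $g_t$ is unbiased by \eqref{eq:grad}.

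By Jensen's inequality, $x_t=\EE\|h_t\|$ satisfies $x_{t+1}\le x_t+C\log(e+x_t)$. Hence $x_t\le C(1+t)^2$. The moment bound follows from
\[
\ell(h_t)\le\log\big(e+(1+t)^2\big)+\log\big(1+\|h_t\|/(1+t)^2\big)
\]
and $\log^4(1+x)\le Cx$. By Markov's inequality and the Borel--Cantelli lemma, $\|h_t\|\le(1+t)^4$ for all large $t$.
\end{proof}

\subsection{On the motion of the $Q$-function}

The point of the next lemma is the factor $\|\nabla J(h)\|$. A gradient step moves $Q_h$ by an amount of order $\eta\|\nabla J\|^2$, and these amounts are summable.

\begin{lem}\label{lem:Q}
There is a linear map $Q'_h:\cH\to C^\alpha(\cX)$ such that $\|Q'_h\delta\|_{C^\alpha}\le C\|\nabla J(h)\|\,\|\delta\|$ and
\[
\|Q_{h+\delta}-Q_h\|_{C^\alpha}\le CL\|\delta\|,\qquad\|Q_{h+\delta}-Q_h-Q_h'\delta\|_{C^\alpha}\le CL\|\delta\|^2.
\]
\end{lem}

\begin{proof}
Let $\pi=\pi_h$ and $\chi=m^\zeta_\pi/m_\pi$. By Lemma \ref{lem:basic}(i) and \textbf{A2}, $\|\chi\|_{\Ck}\le C\|\zeta\|_{\Ck}$. Since $\chi$ depends only on the state, \eqref{eq:grad} gives
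\[
\langle\nabla J_\zeta(h),\delta\rangle=\langle\nabla J(h),\chi\delta\rangle.
\]
By (F2), $\|\nabla J_\zeta(h)\|\le C\|\zeta\|_{\Ck}\|\nabla J(h)\|$. Define $(Q'_h\delta)(x)=\langle\nabla J_{p_x}(h),\delta\rangle$. In view of \eqref{eq:QJ} and \textbf{A1}, the claims follow from the last bound and Lemma \ref{lem:taylor}, applied with $\zeta=p_x$ and $\zeta=p_x-p_{x'}$.
\end{proof}

\subsection{Global convergence}

For a fixed $\lambda\in(0,1]$, write $Q_t=Q_{h_t}$ and $\Delta_t=\Delta(h_t)$, and define
\[
w_t=h_t-\Gamma_\lambda Q_t,\qquad\cV_t=\int m_{\pi_t}\Var_{\pi_t}(w_t)\dd s,\qquad\cE_t=\lambda^{-1}\cV_t+\lambda^{2\sigma-1}\|w_t\|^2.
\]

\begin{lem}\label{lem:gap}
If $\Delta_t\le\overline\Delta$, then $\Delta_t\le C(\overline\Delta)\big(\ell(h_t)\,\cE_t+\lambda^\alpha\big)$.
\end{lem}

\begin{proof}
Let $\mu(\cdot|s)\propto\pb\,e^{\Gamma_\lambda Q_t}$ and $F(s)=\DKL{\pi_t}{\mu}(s)$. By Lemma \ref{lem:basic} and (F4), $\mu$ lies between two positive constants depending on $\overline\Delta$, and $F\le C\ell(h_t)$.

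Take $\pi=\pi_t$ in \eqref{eq:pdl}. By the Gibbs variational principle, the bracket is bounded for every $\pi'$ by
\[
\log\int\pb\,e^{Q_t}\dd a-\EE_{\pi_t}\Big[Q_t-\log\frac{\pi_t}{\pb}\Big]\le F(s)+2\|\Gamma_\lambda Q_t-Q_t\|_\infty.
\]
Since $m_{\pi'}\le C$, we get $\Delta_t\le C\int F\dd s+C(\overline\Delta)\lambda^\alpha$.

Now $F\le(1+F)(1-e^{-F})$ and $\pi_t\propto\mu e^{w_t}$. Apply Proposition \ref{prop:interface} at almost every state and integrate, using \textbf{A2} and (F3).
\end{proof}

Let $L_t=1+\Delta_0$ for the exact update and $L_t=\ell(h_t)$ for the sampled update. Set $Y_t=\|w_t\|^2+\lambda^{2\alpha-2\sigma}$.

\begin{lem}\label{lem:step}
For a suitable constant $C$, let $\beta_t=C\big(\eta_t\|\nabla J(h_t)\|^2+L_t^2\eta_t^2\,\EE_t\|g_t\|^2\big)$, which does not depend on $\lambda$. Then
\[
\EE_tY_{t+1}+\eta_t\cV_t\le(1+\beta_t)Y_t+C\eta_tL_t^2\lambda^{2\alpha}.
\]
\end{lem}

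\begin{proof}
We have $w_{t+1}-w_t=\eta_tg_t-\Gamma_\lambda(Q_{t+1}-Q_t)$. Lemma \ref{lem:Q}, (F4) and the linearity of $Q'_{h_t}$ give
\begin{align*}
\big\|\EE_t\Gamma_\lambda(Q_{t+1}-Q_t)\big\|&\le C\lambda^{\alpha-\sigma}\big(\eta_t\|\nabla J(h_t)\|^2+L_t\eta_t^2\,\EE_t\|g_t\|^2\big),\\
\EE_t\|w_{t+1}-w_t\|^2&\le C\lambda^{2\alpha-2\sigma}L_t^2\eta_t^2\,\EE_t\|g_t\|^2.
\end{align*}
Let $e_t=\Gamma_\lambda Q_t-Q_t$, so that $h_t-Q_t=w_t+e_t$ and $\|e_t\|_\infty\le CL_t\lambda^\alpha$. By \eqref{eq:grad},
\begin{equation}\label{eq:fejer}
2\langle w_t,\nabla J(h_t)\rangle=-2\int m_{\pi_t}\Cov_{\pi_t}(w_t,w_t+e_t)\dd s\le-\cV_t+\int m_{\pi_t}\Var_{\pi_t}(e_t)\dd s.
\end{equation}
Expand $\|w_{t+1}\|^2$, insert these three bounds and use $2\lambda^{\alpha-\sigma}\|w_t\|\le Y_t$.
\end{proof}

We also use the Robbins--Siegmund theorem \cite{RS}. Let $X_t,a_t,b_t$ be nonnegative and adapted, with $\EE_tX_{t+1}\le X_t-a_t+b_t$ and $\sum b_t<\infty$ almost surely. Then, almost surely, $X_t$ has a finite limit and $\sum a_t<\infty$.

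\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Fix $t$ such that $T=\sum_{k<t}\eta_k\ge1$, and take $\lambda=T^{-1/(2\sigma)}$. Then $T\lambda^{2\alpha}=\lambda^{2\alpha-2\sigma}$ and $Y_0\le C\lambda^{2\alpha-2\sigma}$. Let $\Pi_k=\prod_{j<k}(1+\beta_j)$. Divide Lemma \ref{lem:step} at time $j$ by $\Pi_{j+1}$, take expectations and sum. For all $k\le t$ we get
\[
\EE\frac{Y_k}{\Pi_k}+\sum_{j<k}\eta_j\,\EE\frac{\cV_j}{\Pi_{j+1}}\le C\lambda^{2\alpha-2\sigma}\max_{j<t}\EE L_j^2.
\]
Since $\Pi_k\le\Pi_\infty$ and $\lambda^{2\alpha-1}=T^{-\xi}$, it follows that
\begin{equation}\label{eq:avg}
\EE\Big[\frac1{\Pi_\infty T}\sum_{k<t}\eta_k\cE_k\Big]\le CT^{-\xi}\max_{j<t}\EE L_j^2.
\end{equation}
Note also that $\lambda^\alpha\le T^{-\xi}$, because $\alpha\le1$.

(i) By \eqref{eq:ascent}, $\Delta_k$ is nonincreasing and $\sum_k\eta\|\nabla J(h_k)\|^2\le2\Delta_0$. Hence $\Pi_\infty\le C$. The gradients are bounded, so $\ell(h_k)\le C\log(2+k)$. Lemma \ref{lem:gap} and \eqref{eq:avg} give
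\[
\Delta_t\le\frac1t\sum_{k<t}\Delta_k\le C(\eta t)^{-\xi}\log(2+t).
\]
When $\eta t<1$, the claim follows from $\Delta_t\le\Delta_0$.

(ii) Lemmas \ref{lem:taylor} and \ref{lem:noise} give
\begin{equation}\label{eq:descent}
\EE_t\Delta_{t+1}\le\Delta_t-\eta_t\|\nabla J(h_t)\|^2+C\eta_t^2\ell(h_t)^3.
\end{equation}
Almost surely $\sum_t\eta_t^2\ell(h_t)^4<\infty$. By the Robbins--Siegmund theorem, $\sup_t\Delta_t<\infty$ and $\Pi_\infty<\infty$ almost surely.

Apply \eqref{eq:avg} with $t=2^i$. Then $T$ is of order $2^{i(1-b)}$, and $\eta_k/T\ge c2^{-i}$ for $k<2^i$. The right side is at most $Ci^2T^{-\xi}$. By Markov's inequality and the Borel--Cantelli lemma, the variable inside the expectation is almost surely $O(i^4T^{-\xi})$. Lemmas \ref{lem:noise} and \ref{lem:gap} then yield
\[
2^{-i}\sum_{k<2^i}\Delta_k=O\big(i^5\,2^{-i(1-b)\xi}\big).
\]
Let $0<q<\min\{(1-b)\xi,2b-1\}$. The last display implies $\sum_tt^{q-1}\Delta_t<\infty$. By \eqref{eq:descent}, $X_t=t^q\Delta_t$ satisfies, for $t\ge1$,
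\[
\EE_tX_{t+1}\le X_t+t^{q-1}\Delta_t+Ct^{q-2b}\ell(h_t)^3.
\]
Both added terms are almost surely summable. Hence $X_t$ has a finite limit, and $\Delta_t=O(t^{-q})$.
\end{proof}

\subsection{Convergence at the threshold}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:threshold}(i)}]
Extend $r$ by even reflections to a periodic function in $H^{1/2}$. Let $r_\lambda$ be its convolution with a Gaussian of variance $\lambda^2$, and put $e_\lambda=r_\lambda-r$. Then $|e_\lambda|\le K_0:=2\|r\|_\infty+1$. Since $\sigma>1/2$, dominated convergence in the Fourier series gives, as $\lambda\to0$,
\[
\|e_\lambda\|_2^2=o(\lambda),\qquad\|r_\lambda\|^2=o(\lambda^{1-2\sigma}).
\]
Let $\pi_*\propto\pb e^r$ and $\mu\propto\pb e^{r_\lambda}$. Put $w_k=h_k-r_\lambda$, $\cV_k=\Var_{\pi_k}(w_k)$ and $F_k=\DKL{\pi_k}{\mu}$. We have $\Delta_k=\DKL{\pi_k}{\pi_*}$, so $F_k\le\Delta_0+2K_0$.

The density $\pi_k=\mu\exp(w_k-\EE_{\pi_k}w_k+F_k)$ is therefore at most $C$ on the set $\{w_k-\EE_{\pi_k}w_k\le2K_0\}$. The complement has $\pi_k$-probability at most $\cV_k/(4K_0^2)$. Hence $\Var_{\pi_k}(e_\lambda)\le C\|e_\lambda\|_2^2+\cV_k/4$. As in \eqref{eq:fejer},
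\[
\|w_{k+1}\|^2\le\|w_k\|^2-\tfrac34\eta\cV_k+C\eta\|e_\lambda\|_2^2+\eta^2\|\nabla J(h_k)\|^2.
\]
Sum over $k<t=\lceil\lambda^{-2\sigma}\rceil$ and use \eqref{eq:ascent}. This gives
\[
\max_{k\le t}\|w_k\|^2+\sum_{k<t}\cV_k=o(\lambda^{1-2\sigma}).
\]
So some $k=k(\lambda)<t$ has $\cV_k=o(\lambda)$, and Proposition \ref{prop:interface} gives $F_k=o(1)$.

Finally, $\Delta_k=F_k+\EE_{\pi_k}\log(\mu/\pi_*)$. The logarithm is bounded and tends to $0$ in $L^2$, while $\|\pi_k-\mu\|_1\to0$ by Pinsker's inequality. Thus $\Delta_{k(\lambda)}\to0$. Since $\Delta_t$ is nonincreasing, it tends to $0$.
\end{proof}

\subsection{Collapse below the threshold}\label{sec:collapse}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:threshold}(ii)}]
Let $M$ be the inverse of the original temperature. After rescaling, the reward is $0$ on $[-1,0]$, $-M$ on $(0,1-\epsilon)$ and $M$ on $[1-\epsilon,1]$. We use the unnormalized baseline, equal to $1$ on $[-1,0]$ and to $\kappa/M$ on $(0,1]$. This only shifts $J$ by a constant.

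In this proof all constants $C,c$ are absolute. We take $\eta\le1$ small enough for \eqref{eq:ascent}. Define
\[
Z_t=\int\pb e^{h_t},\qquad c_t=\EE_{\pi_t}[h_t-r],\qquad\rho_t=\pi_t\,(r-h_t+c_t),\qquad G_t=(1+\eta\kappa t)^{1/4}.
\]
By \eqref{eq:grad}, $\langle\nabla J(h_t),\delta\rangle=\int\rho_t\delta$, and $\int\rho_t=0$. Taylor's formula and \eqref{eq:spline} show that $h_t(0)=0$ and that, for $a\in[0,1]$,
\begin{equation}\label{eq:decomp}
h_t(a)=h_t'(0)\,a-u^-_t(a)+u^+_t(a),\qquad u^\pm_t(a)=\eta\sum_{k<t}\int_0^1\Xi(a,y)\rho_k^\pm(y)\dd y.
\end{equation}
Here $\Xi(a,y)=\int_0^1(a-z)_+(y-z)_+\dd z$, and $\rho^\pm_k\ge0$ are the positive and negative parts of $\rho_k$. The function $u_t^-$ is convex and vanishes at $0$. It is nondecreasing in both $a$ and $t$.

We prove by induction that
\begin{equation}\label{eq:ind}
|h_t|\le1\ \text{ on }[-1,0],\qquad h_t(a)\le2-G_ta/16\ \text{ on }[0,1].
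\end{equation}
This holds at $t=0$. Assume that it holds at all times $k\le t$. For these times, $e^{-1}\le Z_k\le11$ and $|\EE_{\pi_k}h_k|+|c_k|\le C$. Since $(1+|x|)e^x\le Ce^{x/2}$ for $x\le2$, we also have
\begin{equation}\label{eq:right}
\int_0^1M(1+|h_k|)\,\pi_k\dd a\le C\kappa/G_k.
\end{equation}

\emph{Step 1. The left half stays nearly flat.}
On $[-1,0]$, let $\varphi_k=\log\pi_k=h_k-\log Z_k$. All norms of $\varphi_k$ refer to this interval. Since $|\varphi_k|\le C$, the integral $\int_{-1}^0(\varphi_ke^{\varphi_k}-e^{\varphi_k}+1)$ is comparable to $\|\varphi_k\|_2^2$. By \eqref{eq:right}, it differs from $-J(h_k)$ by $O(\kappa/G_k)$.

Let $\overline\varphi_k=\int_{-1}^0\varphi_k$. Since $\pi_k\ge c$ on $[-1,0]$, we have $\|\varphi_k-\overline\varphi_k\|_2^2\le C\Var_{\pi_k}(h_k)$. Since $\int_{-1}^0e^{\varphi_k}=1-O(\kappa/G_k)$, we have $|\overline\varphi_k|\le C\|\varphi_k-\overline\varphi_k\|_2+C\kappa/G_k$. Altogether,
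\begin{equation}\label{eq:sandwich}
c\|\varphi_k\|_2^2-C\kappa/G_k\le-J(h_k)\le C\Var_{\pi_k}(h_k)+C\kappa/G_k.
\end{equation}
Next,
\[
\|h_{k+1}\|^2=\|h_k\|^2-2\eta\Var_{\pi_k}(h_k)+2\eta\Cov_{\pi_k}(h_k,r)+\eta^2\|\nabla J(h_k)\|^2.
\]
The covariance is $O(\kappa/G_k)$ by \eqref{eq:right}. By \eqref{eq:ascent} and \eqref{eq:sandwich}, the last terms add up over $k<t$ to at most $2\eta(J(h_t)-J(h_0))\le C\eta\kappa$. Since $G_k^4/G_t^4\ge(k+1)/(t+1)$, we have $1\le\sum_{k<t}1/G_k\le Ct/G_t$ for $t\ge1$. Therefore
\[
\|h_t\|^2+2\eta\sum_{k<t}\Var_{\pi_k}(h_k)\le C\eta\kappa t/G_t\le CG_t^3.
\]
Average the right inequality of \eqref{eq:sandwich} over $k<t$ and use the monotonicity of $J$. This gives $-J(h_t)\le C\kappa/G_t$, which also holds at $t=0$. Thus
\begin{equation}\label{eq:left}
\|\varphi_t\|_2^2\le C\kappa/G_t,\qquad\|\varphi_t''\|_2^2\le CG_t^3.
\end{equation}
The Gagliardo--Nirenberg inequalities on an interval read
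\[
\|\varphi\|_\infty\le C\big(\|\varphi\|_2^{3/4}\|\varphi''\|_2^{1/4}+\|\varphi\|_2\big),\qquad\|\varphi'\|_\infty\le C\big(\|\varphi\|_2^{1/4}\|\varphi''\|_2^{3/4}+\|\varphi\|_2\big).
\]
As $h_t=\varphi_t-\varphi_t(0)$ on $[-1,0]$, they give $|h_t|\le C\kappa^{3/8}$ there, and $|h_t'(0)|\le C\kappa^{1/8}G_t$. The same argument applies at all earlier times. Finally, $\|h_{t+1}-h_t\|\le C\eta\|\rho_t\|_1\le C\eta$.

Write $G=G_{t+1}$. For small $\kappa$ and $\eta$, we obtain the first half of \eqref{eq:ind} at time $t+1$, and $|h_k'(0)|\le G/32$ for all $k\le t+1$.

\emph{Step 2. The restoring force is negligible.}
Let $k\le t$. On $(0,1-\epsilon)$, the inequality $x_+\le e^{x/2}$ gives $\rho_k^+\le C\kappa e^{-M/2}e^{h_k/2}$. On $[1-\epsilon,1]$, we have $\rho_k^+\le C\kappa e^{h_k/2}\le C\kappa G_k^{-3}$. Using \eqref{eq:ind},
\[
\int_0^1y^2\rho_k^+(y)\dd y\le C\kappa\,(e^{-M/2}+\epsilon)\,G_k^{-3}.
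\]
Moreover, $\Xi(a,y)\le ay^2$ and $\sum_{k\le t}\eta\kappa G_k^{-3}\le5G$. For large $M$ and small $\epsilon$, it follows that $u_k^+(a)\le Ga/32$ for all $k\le t+1$. With \eqref{eq:decomp} and Step 1,
\begin{equation}\label{eq:pert}
|h_k(a)+u_k^-(a)|\le Ga/16\qquad\text{for }k\le t+1,\ a\in[0,1].
\end{equation}

\emph{Step 3. The slope keeps growing.}
If $G<16$, then \eqref{eq:pert} gives $h_{t+1}(a)\le Ga/16\le2-Ga/16$, as required. Otherwise let $x=8/G\le1/2$. We claim that $u^-_{t+1}(x)\ge1$.

Suppose not. By monotonicity and \eqref{eq:pert}, $|h_k|\le3/2$ on $[0,x]$ for all $k\le t$. For large $M$ this implies, on $(0,x]$,
\[
\rho_k^-\ge\frac{\kappa}{M}\cdot\frac{e^{-2}}{11}\cdot\frac M2\ge\frac\kappa{170}.
\]
Since $\int_0^x\Xi(x,y)\dd y=x^4/8$ and $\eta\kappa(t+1)=G^4-1\ge G^4/2$, we get
\[
u^-_{t+1}(x)\ge\frac{G^4x^4}{16\cdot170}=\frac{4096}{2720}>1,
\]
a contradiction. By convexity and nonnegativity, $u^-_{t+1}(a)\ge Ga/8-1$ on $[0,1]$. Then \eqref{eq:pert} gives $h_{t+1}(a)\le1-Ga/16$. The induction is complete.

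\emph{Conclusion.}
Since $G_t\to\infty$, \eqref{eq:right} and \eqref{eq:left} show that $\pi_t$ converges in total variation to the uniform law on $[-1,0]$. By \eqref{eq:sandwich} and monotonicity, $J(h_t)\le0$ for all $t$. On the other hand,
\[
\sup_\pi J(\pi)=\log\int\pb e^r\ge M+\log(\kappa\epsilon/M).
\]
Dividing by $M$ gives the stated bound in the original units.
\end{proof}

\section{Assumptions}\label{app:assumptions}

\begin{itemize}
\item The action space is a cube. Its connectedness enters through the path count in Proposition \ref{prop:interface}.
\item The condition $\alpha>1/2$ makes the squared approximation error $\lambda^{2\alpha}$ smaller than the cost $\lambda$ of an interface.
\item Smooth noise and \textbf{A2} make ratios of occupancies act boundedly on $\cH$ in Lemma \ref{lem:Q}. Assumption \textbf{A2} also converts on-policy averages into integrals over $\cS$ in Lemmas \ref{lem:basic} and \ref{lem:gap}.
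\item In Theorems \ref{thm:main} and \ref{thm:threshold}(i), the kernel is used only through the norm equivalence \textbf{A3}.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AKLM} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR} 22, 2021.
\bibitem{AL} A. Agazzi, J. Lu. Global optimality of softmax policy gradient with single hidden layer neural networks in the mean-field regime. \emph{ICLR}, 2021.
\bibitem{BB} A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. \emph{ICLR}, 2021.
\bibitem{BG} Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{CX} L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. \emph{ICLR}, 2021.
\bibitem{CSS} Z. Chen, D. \v{S}i\v{s}ka, \L. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.
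\bibitem{Ding} Y. Ding, J. Zhang, H. Lee, J. Lavaei. Beyond exact gradients: convergence of stochastic soft-max policy gradient methods with entropy regularization. arXiv:2110.10117, 2021.
\bibitem{DS} T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 1980.
\bibitem{FM} I. Fonseca, C. Mantegazza. Second order singular perturbation models for phase transitions. \emph{SIAM J. Math. Anal.} 31, 2000.
\bibitem{GV} F. Ged, M. H. Veiga. Matryoshka policy gradient for entropy-regularized RL: convergence and global optimality. arXiv:2303.12785, 2023.
\bibitem{Haas} M. Haas, D. Holzm\"uller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.
\bibitem{Jac} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
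\bibitem{KL} S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{Leahy} J.-M. Leahy, B. Kerimkulov, D. \v{S}i\v{s}ka, \L. Szpruch. Convergence of policy gradient for entropy regularized MDPs with neural network approximation in the mean-field regime. \emph{ICML}, 2022.
\bibitem{Lin} M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: the case of multi-armed bandits. arXiv:2505.03155, 2025.
\bibitem{Mei} J. Mei, C. Xiao, C. Szepesv\'ari, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem{Mod} L. Modica. The gradient theory of phase transitions and the minimal interface criterion. \emph{Arch. Rational Mech. Anal.} 98, 1987.
\bibitem{RS} H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
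\bibitem{Sut} R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NeurIPS}, 1999.
\bibitem{Wang} L. Wang, Q. Cai, Z. Yang, Z. Wang. Neural policy gradient methods: global optimality and rates of convergence. \emph{ICLR}, 2020.
\bibitem{Wil} R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning} 8, 1992.
\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
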